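\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sample Order and a Constant Learning Rate Near Two Lower the Dynamic Exponent of Double Descent from Two to One in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Training slows down critically at the interpolation threshold of double descent. For linear regression with isotropic Gaussian inputs and $\alpha$ parameters per sample, Li and Goldenfeld found a relaxation time of order $|1-\alpha|^{-\phi}$ with $\phi=2$. We determine how far this exponent can be lowered by choosing the order in which samples are presented, with repetitions allowed. We keep the same model and use single-sample stochastic gradient descent with a constant learning rate $\zeta\in[1,2)$, no momentum and no regularization. Taking the thermodynamic limit first, we prove that near the threshold every order needs at least a constant times $(2-\zeta)/(1-\alpha)^2+1/(2-\zeta)$ epochs to relax. We then construct a periodic order, independent of the data, that attains this bound up to a factor $|1-\alpha|^{-o(1)}$. At $\zeta=2-|1-\alpha|$ it gives $\phi=1$, the exponent of momentum methods. The order builds up a time-reversal symmetry under which one part of the weight vector serves as the momentum of another.
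\end{abstract}

\maketitle

A model with just enough parameters to fit its noisy training data generalizes badly \cite{belkin,hastie}, and it also trains slowly \cite{advani}. In linear regression both effects come from directions in weight space that the data barely constrain. Li and Goldenfeld \cite{LG} describe this interpolation threshold as a critical point. At a distance $\epsilon$ from it, the generalization error is of order $\epsilon^{-\sigma}$ and saturates after a time of order $\epsilon^{-\phi}$, with $\sigma=1$ and $\phi=2$. They later placed random feature models in the same universality class \cite{LG2}. In their unregularized theory the samples are drawn independently at each step, and the sampling only sets the unit of time. It is natural to ask whether a better sampling schedule could change $\phi$ itself.

The condition number of the loss is of order $\epsilon^{-2}$, so $\phi=1$ can be reached by adding momentum \cite{polyak,liuwright} or by using Chebyshev learning rates, which include very long, unstable steps \cite{young53}. Less is known when the update rule stays fixed. Single-sample stochastic gradient descent (SGD) is the relaxed Kaczmarz method. Its standard bounds for random and cyclic orders grow linearly with the condition number \cite{SV,OZ}. For Gaussian data at the threshold, Ref.~\cite{desa} compares three shuffling rules at unit learning rate and finds that they differ by constant factors. Over-relaxation gives a square-root speedup for consistently ordered matrices \cite{young54}, but that is a sparsity condition which Gaussian data do not satisfy. Steinerberger \cite{steinerberger} and Shao \cite{shao} replace projections by reflections and average the iterates. Shao's improved bound for random matrices assumes many more samples than parameters, far from the threshold.

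In this Letter we find the best exponent that any schedule can achieve in the model of Ref.~\cite{LG}. The shortest relaxation time is that of an oscillator with frequency $\epsilon$ and friction $2-\zeta$, where $\zeta$ is the learning rate, up to a factor $\epsilon^{-o(1)}$. Thus $\phi=2$ cannot be improved at a fixed learning rate in $[1,2)$, whereas $\phi=1$ is possible when $2-\zeta$ is of order $\epsilon$. The lower bounds are elementary. The main contribution is the schedule that matches them, which stores nothing besides the weights, never takes an expanding step, and is written down before the data are seen.

\textit{Stochastic gradient descent with a designed schedule.}---
There are $N$ independent inputs $x_\mu\sim\mathcal N(0,I/d)$ in $\mathbb R^d$, which form the rows of a matrix $X$. We have absorbed the factor $1/\sqrt d$ of Ref.~\cite{LG} into the inputs. The labels are $y_\mu=x_\mu\cdot\beta+\xi_\mu$, with independent Gaussian noise $\xi_\mu$ of variance $D$. A student $\hat\beta$ has generalization error $\varepsilon_g=D+|\hat\beta-\beta|^2/d$. A \emph{schedule} is any sequence of indices $\mu_1,\mu_2,\dots$, and step $n$ of training is
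\begin{equation}
\hat\beta\;\mapsto\;\hat\beta-\zeta\,x_{\mu_n}\bigl(x_{\mu_n}\cdot\hat\beta-y_{\mu_n}\bigr).
\label{eq:sgd}
\end{equation}
This is Eq.~(2) of Ref.~\cite{LG} with no regularization and one sample per step. Time is measured in epochs, $t=n/N$, and every repeated visit to a sample is counted.

A perturbation of the initial weights is propagated by the response operator
\begin{equation}
M(n)=(I-\zeta x_{\mu_n}x_{\mu_n}\T)\cdots(I-\zeta x_{\mu_1}x_{\mu_1}\T).
\end{equation}
Let $V$ be the span of the inputs. On $V^\perp$ the response is the identity, which is the persistent memory found in Ref.~\cite{LG}. We define the relaxation time by the operator norm on $V$:
\begin{equation}
\tau=\frac1N\min\bigl\{n:\ \|M(n)|_V\|\le\tfrac12\bigr\}.
\end{equation}
For independent uniform sampling the mean response is $(I-\zeta X\T X/N)^n$. It needs at least of order $|1-\alpha|^{-2}$ epochs to decay for every $\zeta<2$, in agreement with $\phi=2$.

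We take $N\to\infty$ with $d/N\to\alpha$ and all other parameters fixed, and write
\begin{equation}
\epsilon=|1-\alpha|,\qquad \nu=2-\zeta .
\end{equation}
All statements about the random data hold with probability tending to one in this limit. We assume $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any dependence on parameters.

For a set $S$ of samples, let $X_S$ be the corresponding rows of $X$ and $V_S$ their span. We use the Marchenko--Pastur and Bai--Yin laws \cite{MP,BY}. If $|S|/d\to s\ne1$, the extreme nonzero singular values of $X_S$ tend to $|1-\sqrt s|$ and $1+\sqrt s$, and the limiting density is positive between them. In particular, a positive fraction of the singular values of $X$ lie in $(0,\epsilon]$, and
\begin{equation}
\tfrac13\epsilon|v|\le|Xv|\le3|v|\qquad(v\in V).
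\label{eq:edge}
\end{equation}

\textit{The shortest relaxation time.}---
The first theorem limits what a schedule can do, and the second shows that the limit is reached.

\begin{theorem}\label{th:lower}
The following bounds hold for all schedules simultaneously, including those that depend on the data.

(a) For a constant learning rate $\zeta\in[1,2)$,
\begin{equation}
\tau\ge c\Bigl(\frac{\nu}{\epsilon^2}+\frac1\nu\Bigr).
\label{eq:lower}
\end{equation}

(b) Let the learning rate vary arbitrarily from step to step, subject to $0\le\zeta|x_{\mu_n}|^2\le2$. Then $\tau\ge c/\epsilon$. If $\alpha>1$, then for each fixed $t$, every run of at most $t$ epochs has
\begin{equation}
\varepsilon_g\le2E_0+CD(1+t),\qquad E_0=|\hat\beta(0)-\beta|^2/d .
\label{eq:growth}
\end{equation}
\end{theorem}

\begin{theorem}\label{th:upper}
For every $\kappa>0$ there is a periodic schedule, depending only on $N,d,\alpha$ and $\kappa$, such that for each constant $\zeta\in[1,2)$ and all $t=n/N$,
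\begin{equation}
\|M(n)|_V\|\le2^{-\lfloor t/\tau_*\rfloor},\quad
\tau_*=C_\kappa\,\epsilon^{-\kappa}\Bigl(\frac{\nu}{\epsilon^2}+\frac1\nu\Bigr).
\label{eq:upper}
\end{equation}
\end{theorem}

Suppose that $\zeta=2-\epsilon^\psi$ with $\psi\ge0$. Letting $\kappa$ tend to zero slowly with $\epsilon$, we find that the shortest relaxation time is $\epsilon^{-\phi+o(1)}$, where
\begin{equation}
\phi=1+|1-\psi| .
\end{equation}
The value of Ref.~\cite{LG} is the endpoint $\psi=0$. The minimum, $\phi=1$, occurs at critical damping, $\psi=1$.

For $\alpha>1$ the same minimum governs the generalization error. Let $\hat\beta_\infty$ be the interpolating solution closest to $\hat\beta(0)$. Then $\hat\beta(0)-\hat\beta_\infty$ lies in $V$ and is propagated by $M(n)$. With $\psi=1$, our schedule therefore halves the distance to $\hat\beta_\infty$ every $\epsilon^{-1-o(1)}$ epochs. This is the solution reached in Ref.~\cite{LG}. For an initialization independent of the data, its error is
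\begin{equation}
\varepsilon_g(\infty)=\frac{\alpha-1}{\alpha}E_0+\frac{D\alpha}{\alpha-1}.
\end{equation}
For fixed $E_0$ and $D>0$, Eq.~\eqref{eq:growth} shows that no run of nonexpanding steps can approach this value in $o(1/\epsilon)$ epochs.

\textit{A mirror and a seed.}---
We design the schedule for an ideal dynamics without friction, in which sample $\mu$ has learning rate $2/|x_\mu|^2$. Each step is then the reflection in the hyperplane $x_\mu\cdot v=y_\mu$. Friction is restored in the End Matter.

A \emph{sweep} runs once through an interval of consecutive indices, upward or downward. A \emph{word} is a sequence of sweeps, chosen without looking at the data. Its \emph{length} is the number of sweeps, which must stay bounded as $N\to\infty$. A word of length $\ell$ costs at most $\ell$ epochs. We denote a word and its orthogonal response matrix by the same letter. Since reflections are involutions, running a word backward gives its inverse.

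Fix a small rational constant $s_0>0$, specified in Sec.~III of the Supplemental Material, and take $\epsilon_0\le s_0/4$. Split the samples into $B=\{\mu\le(1-s_0)d\}$ and the remainder $B'$, so that $|B'|\le2s_0d$. Let $P$ project onto $V_B$, and set
\begin{equation}
Q=I-2P,\qquad V_0=V\cap V_B^\perp .
\end{equation}
The space $V_0$ will hold the position of the oscillator and $V_B$ its momentum. The matrix $Q$ reverses the momentum.

To follow the coupling between these spaces, give the samples auxiliary labels equal to zero on $B$ and to a vector $a$ on $B'$. A word then acts as $v\mapsto Wv+Ga$, and we call $G$ its \emph{label response}. A word that uses only samples in $B$ has $G=0$ and commutes with $Q$. The construction starts from two words, which are built in Secs.~II and III of the Supplemental Material.

\begin{lemma}[Mirror]\label{lem:mirror}
For every $\rho>0$ there is a word $g$, using only samples in $B$ and of length at most $C_\rho$, with $\|g-Q\|\le\rho$.
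\end{lemma}

\begin{lemma}[Seed]\label{lem:seed}
There is an absolute constant $C_0\ge1$ with the following property. For $0<h\le1/C_0$, some word $W_0$ of length at most $C_0h^{-4}$ has $\|W_0-I\|\le C_0h$, and its label response satisfies
\begin{equation}
|PG_0a|\ge h|a|\ge|(I-P)G_0a|\quad\text{for all }a.
\label{eq:seed}
\end{equation}
\end{lemma}

\textit{Time-reversal symmetry from a recursion.}---
For an orthogonal matrix $W$, write $\overline W=QW^{-1}Q$. The motion is reversible when $\overline W=W$. We need this symmetry to an accuracy below the slowest frequency, which vanishes with $\epsilon$. Lemma~\ref{lem:mirror} gives no control of the cost as $\rho\to0$. We therefore keep $\rho$ fixed and iterate
\begin{equation}
W_{j+1}=W_j\,g\,W_j^{-2}\,g^{-1}\,W_j .
\label{eq:rec}
\end{equation}
Each round multiplies the length by about four, but multiplies the error in the symmetry by $O(\rho)$. Related recursions appear in concatenated dynamical decoupling \cite{KL} and in symmetry-preserving integrators \cite{IMZ}.

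\begin{lemma}\label{lem:rec}
Let $\rho\le1/40$, $k\ge1$ and $h=\rho4^{-k}/C_0$. Then $W_k$ has length at most $C_\rho h^{-5}$, and
\begin{gather}
\|W_k-I\|\le\rho,\qquad |PG_ka|\ge h|a|\quad\text{for all }a,\nonumber\\
\|W_k-\overline W_k\|\le2C_0h\,(20\rho)^k .
\end{gather}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:rec} gives $\|W_{j+1}-I\|\le4\|W_j-I\|$, so $\|W_j-I\|\le\rho$ for $j\le k$. The lengths obey $\ell_{j+1}=4\ell_j+2\ell(g)$. Hence $\ell_k\le4^k[\ell_0+\ell(g)]\le C_\rho h^{-5}$.

Fix $j<k$, and put $W=W_j$ and $O=gQ$. Then $\|O-I\|\le\rho$. Since $g$ commutes with $Q$, we have $\overline O=O^{-1}$. The bar is an involution that reverses products, so
\begin{align}
W_{j+1}&=W\,O\,\overline W\,\overline W\,O^{-1}\,W,\nonumber\\
\overline W_{j+1}&=\overline W\,O\,W\,W\,O^{-1}\,\overline W .
\end{align}
Pass from one product to the other by changing one factor at a time. With $\Delta=W-\overline W$, the difference is a sum of four terms, containing $\Delta,-\Delta,-\Delta$ and $\Delta$ respectively. In each term the other five factors are orthogonal and within $\rho$ of $I$. Replacing them by $I$ changes the term by at most $5\rho\|\Delta\|$, and the four terms then cancel. Thus $\|W_{j+1}-\overline W_{j+1}\|\le20\rho\|\Delta\|$. Initially $\|W_0-\overline W_0\|\le2C_0h$.

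Composing the affine maps in Eq.~\eqref{eq:rec} gives $G_{j+1}=AG_j$, with
\begin{equation}
A=I-Wg(W^{-1}+W^{-2})+WgW^{-2}g^{-1}.
\end{equation}
Here $\|A-2(I-g)\|\le8\rho$, so $\|A-4P\|\le10\rho$. If $|(I-P)u|\le|Pu|$, then $|u|\le\sqrt2\,|Pu|$, and therefore
\begin{equation*}
|PAu|\ge(4-15\rho)|Pu|,\quad |(I-P)Au|\le15\rho|Pu| .
\end{equation*}
Thus $Au$ satisfies the same condition as $u$, and $|PAu|\ge|Pu|$. Induction from Eq.~\eqref{eq:seed} gives $|PG_ka|\ge h|a|$.
\end{proof}

\textit{Emergent inertia.}---
Let $k$ be the least integer with $2C_0(20\rho)^k\le\epsilon/36$, and put $W=W_k$. Then
\begin{equation}
\delta\equiv\|W-\overline W\|\le\frac{h\epsilon}{36},\qquad
\frac1h\le C_\rho\,\epsilon^{-\kappa_\rho},
\label{eq:choice}
\end{equation}
where $\kappa_\rho=\log4/\log[1/(20\rho)]$ tends to zero with $\rho$.

A reversible $W$ is the product of the two involutions $Q$ and $QW$. Such products underlie the square-root speedups of red--black over-relaxation \cite{young54} and of quantum walks \cite{szegedy}. Here the symmetry makes every perturbation swing into $V_B$, where the samples in $B$ can damp it.

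\begin{lemma}\label{lem:obs}
For $K=\lceil8/(h\epsilon)\rceil$ and all $v\in V$,
\begin{equation}
\frac1K\sum_{j=0}^{K-1}|PW^jv|^2\ge\frac{|v|^2}{16}.
\label{eq:obs}
\end{equation}
\end{lemma}

\begin{proof}
A vector $v\in V_0$ fits the auxiliary labels $a=X_{B'}v$ exactly, so every step fixes it. Hence $v=Wv+G_ka$. Lemma~\ref{lem:rec} and Eq.~\eqref{eq:edge} give
\begin{equation}
|PWv|=|PG_ka|\ge h|Xv|\ge\tfrac13h\epsilon|v|\quad(v\in V_0).
\label{eq:coupling}
\end{equation}

Define $\log W$ by its power series, and set
\begin{equation*}
H=\tfrac12(\log W+\log\overline W)=\tfrac12[\log W-Q(\log W)Q].
\end{equation*}
Both $H$ and $\log W$ are antisymmetric, with $\|H\|\le1$ and $\|H-\log W\|\le\delta$. Consequently $\|W^j-e^{jH}\|\le j\delta$.

Because $H$ anticommutes with $Q$, on $V$ it has the form $Z-Z\T$ with $Z:V_0\to V_B$. By Eq.~\eqref{eq:coupling}, each singular value $\omega$ of $Z$ obeys $\sin\omega\ge h\epsilon/3-\delta\ge h\epsilon/4$. The singular vectors split $V$ into orthogonal planes and a subspace of $V_B$ on which $H=0$. Each plane has one axis in $V_0$ and one in $V_B$, and $e^H$ rotates it by $\omega$. For any phase $\theta$,
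\begin{equation*}
\frac1K\sum_{j<K}\sin^2(j\omega+\theta)\ge\frac12-\frac1{2K\sin\omega}\ge\frac14 .
\end{equation*}
The root mean square of $|Pe^{jH}v|$ over $j<K$ is therefore at least $|v|/2$. Replacing $e^{jH}$ by $W^j$ changes it by at most $K\delta|v|\le|v|/4$.
\end{proof}

One period of the schedule in Theorem~\ref{th:upper} consists of a sweep up through $B$, the same sweep down, and then the word $W$. The End Matter shows that friction converts Eq.~\eqref{eq:obs} into the decay in Eq.~\eqref{eq:upper}.

\textit{Discussion.}---
The static and dynamic properties of the double descent transition respond differently to the schedule. For $\alpha>1$, the final weights, the rigidity $(\alpha-1)/\alpha$ and the exponent $\sigma=1$ of Ref.~\cite{LG} are unchanged. The dynamic exponent can be halved, and single-sample nonexpanding steps cannot lower it further. Tuning the learning rate is not enough under independent sampling, and no schedule is enough at a fixed $\zeta\in[1,2)$.

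These results concern exponents in the thermodynamic limit, for isotropic Gaussian inputs. We have not estimated $C_\kappa$ and do not propose the schedule as a practical method. For $\alpha<1$ with label noise, the response relaxes as stated, but the weights approach a periodic orbit that need not be near the least-squares solution. It remains open whether the factor $\epsilon^{-o(1)}$ can be removed, and whether the fastest schedules have a scaling function analogous to that of Ref.~\cite{LG}.

\clearpage
\begin{center}\textbf{\large End Matter}\end{center}

We first restore friction to finish the proof of Theorem~\ref{th:upper}, and then prove Theorem~\ref{th:lower}. For a constant $\zeta\in[1,2)$, set $\Lambda_\mu=1/\zeta-|x_\mu|^2/2$. Since $|x_\mu|^2\to1$ uniformly in $\mu$,
\begin{equation}
\nu/5\le\Lambda_\mu\le\nu .
\label{eq:Lambda}
\end{equation}
A step $u\mapsto u-bx_\mu$, with $b=\zeta x_\mu\cdot u$, lowers $|u|^2$ by exactly $2\Lambda_\mu b^2$. In particular, every step is nonexpanding.

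\textit{From oscillation to relaxation.}---
Consider one sweep over an interval $S$. By Eq.~\eqref{eq:product} of the Supplemental Material, its ideal and actual responses are
\begin{equation*}
U_S=I-X_S\T\Theta^{-1}X_S,\quad M_S=I-X_S\T(\Theta+\Lambda)^{-1}X_S .
\end{equation*}
Here $\Lambda=\operatorname{diag}(\Lambda_\mu)$, and $\|\Theta\|,\|\Theta^{-1}\|\le C$ by Lemmas~\ref{lem:tri} and \ref{lem:reorder}. Reversing the sweep only transposes $\Theta$.

For an input $u$, let $b=(\Theta+\Lambda)^{-1}X_Su$. The sweep dissipates $\mathcal E_S=|u|^2-|M_Su|^2=2b\T\Lambda b$. We also have $X_Su=(\Theta+\Lambda)b$ and $(M_S-U_S)u=X_S\T\Theta^{-1}\Lambda b$. Equation~\eqref{eq:Lambda} therefore gives
\begin{equation}
|X_Su|^2\le C\mathcal E_S/\nu,\qquad |(M_S-U_S)u|^2\le C\nu\,\mathcal E_S .
\label{eq:sweep}
\end{equation}

We now follow Haraux's argument for deducing decay from an estimate on the undamped motion \cite{haraux}. A period has $\ell\le C_\rho h^{-5}$ sweeps. Let $M$ be its actual response. Its ideal response is $W$, because the first two sweeps cancel. Fix $v\in V$, and let $\mathcal E=|v|^2-|M^Kv|^2$ be the dissipation in $K$ periods. Every period begins with a sweep through $B$, so Eq.~\eqref{eq:sweep} gives
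\begin{equation}
\sum_{j<K}|X_BM^jv|^2\le C\mathcal E/\nu .
\end{equation}
The ideal sweeps are isometries. Telescoping over at most $K\ell$ sweeps and applying the Cauchy--Schwarz inequality thus gives
\begin{equation}
|M^jv-W^jv|^2\le CK\ell\nu\,\mathcal E\qquad(j\le K).
\end{equation}
The Bai--Yin law gives $|Pu|\le C|X_Bu|$ for all $u$, since $s_0$ is an absolute constant. Combining these three bounds with Lemma~\ref{lem:obs}, we obtain
\begin{equation}
|v|^2\le\Gamma\mathcal E,\qquad \Gamma=C\Bigl(\frac1{K\nu}+K\ell\nu\Bigr)\ge1 .
\end{equation}
Thus $\|M^K|_V\|^2\le1-1/\Gamma$, and $\lceil2\Gamma\rceil K$ periods reduce the norm on $V$ below $1/2$. The number of epochs in these periods is at most
\begin{equation}
3\Gamma K\ell=C\Bigl(\frac\ell\nu+K^2\ell^2\nu\Bigr)
\le\frac{C_\rho}{h^{12}}\Bigl(\frac1\nu+\frac{\nu}{\epsilon^2}\Bigr).
\end{equation}
Choose $\rho\le1/40$ with $12\kappa_\rho\le\kappa$ and use Eq.~\eqref{eq:choice}. Since the schedule is periodic and its steps are nonexpanding, Theorem~\ref{th:upper} follows.

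\textit{Too much or too little friction.}---
Let $E\subset V$ be spanned by the right singular vectors of $X$ with singular values in $(0,\epsilon]$, and let $P_E$ project onto it. Its dimension $m$ is a positive fraction of $N$. Given the singular values, the corresponding left singular space is uniformly distributed, by rotation invariance. Each diagonal entry of its projector has the law $\operatorname{Beta}(m/2,(N-m)/2)$, and exceeds $2m/N$ with exponentially small probability. Hence $|P_Ex_\mu|^2\le2\epsilon^2m/N$ for all $\mu$.

Take any schedule with $\|M(n)|_V\|\le1/2$, and put $t=n/N$. Averaging over an orthonormal basis of $E$ gives a unit vector $v\in E$ with
\begin{equation}
\sum_{j\le n}(x_{\mu_j}\cdot v)^2\le2\epsilon^2t .
\end{equation}
Write $M(n)v=v-\sum_jb_jx_{\mu_j}$, where $b_j$ is the coefficient of step $j$. The total dissipation is at most one, so $\sum_jb_j^2\le5/(2\nu)$. The Cauchy--Schwarz inequality gives
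\begin{equation}
\tfrac12\le1-v\cdot M(n)v\le(5\epsilon^2t/\nu)^{1/2}.
\end{equation}
Thus $t\ge\nu/(20\epsilon^2)$, which proves Eq.~\eqref{eq:lower} when $\nu\ge\epsilon$.

When $\nu<\epsilon$, the determinant of each step on $V$ has modulus at least $1-2\nu\ge e^{-4\nu}$. Since $\dim V\ge N/2$, we need $e^{-4\nu n}\le2^{-N/2}$. Hence $t\ge(\log2)/(8\nu)$, which completes the proof of Theorem~\ref{th:lower}(a).

\textit{A speed limit for varying learning rates.}---
Gaussian matrices have the restricted isometry property \cite{CT}: for an absolute constant $s_1>0$, every $X_S$ with $|S|\le s_1N$ has all $|S|$ singular values at least $1/2$. Divide a run into windows of at most $s_1N$ steps. If a window uses the samples $S$, its response is a contraction that fixes $V_S^\perp$. It therefore moves any vector $v$ by at most $4|X_Sv|\le4|Xv|$. Telescoping over the windows shows that the response $M$ of any run of at most $t$ epochs obeys
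\begin{equation}
|(I-M)v|\le\min\{2|v|,\;C(1+t)|Xv|\}.
\label{eq:speed}
\end{equation}
Taking $v\in E$ proves $\tau\ge c/\epsilon$.

For $\alpha>1$, put $u=X\T(XX\T)^{-1}\xi$, so that $\beta+u$ fits all the labels. At the end of the run,
\begin{equation}
\hat\beta-\beta=M[\hat\beta(0)-\beta]+(I-M)u .
\end{equation}
Let $\lambda=(1+t)^{-2}$ and $u_1=X\T(XX\T+\lambda)^{-1}\xi$. Apply the first bound in Eq.~\eqref{eq:speed} to $u_1$ and the second to $u-u_1$. This gives
\begin{align}
|(I-M)u|^2&\le C\bigl(|u_1|^2+\lambda^{-1}|X(u-u_1)|^2\bigr)\nonumber\\
&=C\,\xi\T(XX\T+\lambda)^{-1}\xi .
\end{align}
Divided by $N$, the last quadratic form converges to $D\chi$. By the Marchenko--Pastur law, $\chi>0$ solves $1/\chi=\lambda+1-1/\alpha+\lambda\chi/\alpha$. Hence $\chi\le\sqrt{\alpha/\lambda}=\sqrt\alpha\,(1+t)$. This proves Eq.~\eqref{eq:growth} and Theorem~\ref{th:lower}(b).

\clearpage
\onecolumngrid
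\begin{center}\textbf{\large Supplemental Material}\end{center}
\begin{quote}
Section I shows that reflections belonging to different samples can be reordered within small blocks at little cost. Sections II and III use this fact to construct the mirror and the seed. We write $\langle A\rangle=d^{-1}\tr A$ and $r(w)=I-2ww\T/|w|^2$. In all products, later factors stand to the left.
\end{quote}

\setcounter{secnumdepth}{3}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Products of Random Reflections}

Apply the reflections in the hyperplanes $w_i\cdot v=z_i$ in some order, and let $Y$ have rows $w_i\T$. The result is
\begin{equation}
v\mapsto v-Y\T\Theta^{-1}(Yv-z),\qquad
\Theta_{ij}=\begin{cases}w_i\cdot w_j&\text{if $j$ is applied before $i$},\\ |w_i|^2/2&\text{if }i=j,\\0&\text{otherwise.}\end{cases}
\label{eq:product}
\end{equation}
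Indeed, if step $i$ subtracts $b_iw_i$, the definition of that step is the $i$th row of $\Theta b=Yv-z$. For steps with learning rate $\zeta$, the diagonal is replaced by $1/\zeta$. This formula is classical \cite{BW,shao}.

\begin{lemma}\label{lem:tri}
Let $|S|\le sd$ for a fixed $s\in(0,2]$, and let $A$ be independent of $X_S$, with $\|A\|\le1$. Then the diagonal entries of $X_SAX_S\T$ equal $\langle A\rangle+o(1)$ uniformly. Its strictly lower and strictly upper triangular parts have norm at most $C\sqrt s$.
\end{lemma}

\begin{proof}
Condition on $A$. The Hanson--Wright inequality \cite{RV} states that a quadratic form in standard Gaussian variables, with matrix $F$, deviates from its mean by more than $\theta$ with probability at most
\begin{equation*}
2\exp\bigl[-c\min\bigl(\theta^2/\|F\|_{\rm F}^2,\ \theta/\|F\|\bigr)\bigr].
\end{equation*}
For unit vectors $u,v\in\mathbb R^S$, the form $\sum_{\mu>\mu'}u_\mu v_{\mu'}\,x_\mu\T Ax_{\mu'}$ has mean zero. Its matrix is $d^{-1}F_0\otimes A$, where $F_0$ is the strictly lower part of $uv\T$ and $\|F_0\|_{\rm F}\le1$. The deviation probability is therefore at most $2e^{-cd\min(\theta^2,\theta)}$. Take $\theta=C\sqrt s$ and a union bound over two $1/4$-nets of the unit sphere, each of size at most $9^{sd}$. This bounds the lower part, and the upper part is treated in the same way. Each diagonal entry obeys the same tail bound, which we apply with $\theta=d^{-1/4}$.
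\end{proof}

For an interval $S$ and a $d\times d$ matrix $f$, define the \emph{preconditioned sweep}
\begin{equation}
U_S[f]=\prod_{\mu\in S}r(fx_\mu).
\end{equation}
It is unchanged by rescaling $f$, and $U_S=U_S[I]$ is an ordinary sweep. If $f$ is itself a word, then $U_S[f]=fU_Sf^{-1}$ is a word.

\begin{lemma}[Reordering]\label{lem:reorder}
Let $f_1,\dots,f_k$ be jointly independent of $X_S$, with $\|f_i\|\le R$ and $\langle f_i\T f_i\rangle\to1$. Cut $S$ into $m$ intervals $S_1,\dots,S_m$ of equal size, up to rounding. Consider two orders for the same reflections:
\begin{equation}
\prod_{\mu\in S}r(f_kx_\mu)\cdots r(f_1x_\mu)
\qquad\text{and}\qquad
\prod_{l=1}^mU_{S_l}[f_k]\cdots U_{S_l}[f_1].
\label{eq:two}
\end{equation}
Let $\Theta$ and $\Theta'$ be their matrices in Eq.~\eqref{eq:product}, both indexed by the pairs $(i,\mu)$. Then $\|Y\|,\|\Theta^{-1}\|\le C_{k,R}$. For $m\ge C_{k,R}$,
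\begin{equation}
\|\Theta^{-1}-\Theta'^{-1}\|\le C_{k,R}\,m^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $Y$ follows from $\|X\|\le3$.

To bound $\Theta^{-1}$, cut $S$ into $m_0$ equal intervals. By Lemma~\ref{lem:tri}, the diagonal block of $\Theta$ belonging to each interval is $\vartheta\otimes I+O_{k,R}(m_0^{-1/2})$. Here $\vartheta$ is the lower triangular $k\times k$ matrix with diagonal $1/2$ and entries $\langle f_i\T f_j\rangle$ below it, so $\|\vartheta^{-1}\|\le C_{k,R}$. For a sufficiently large $m_0=m_0(k,R)$, these diagonal blocks have bounded inverses. The matrix $\Theta$ is block triangular, with $m_0$ block rows and off-diagonal blocks of norm at most $\|Y\|^2$. Back substitution gives $\|\Theta^{-1}\|\le C_{k,R}$.

The two orders differ only for distinct samples in the same $S_l$. For each pair $(i,j)$, the corresponding part of $\Theta'-\Theta$ is thus block diagonal in $l$. Its $l$th block is the strictly upper part of $X_{S_l}f_i\T f_jX_{S_l}\T$ if $i>j$, minus the strictly lower part if $i<j$, and zero if $i=j$. Lemma~\ref{lem:tri} gives $\|\Theta'-\Theta\|\le C_{k,R}\,m^{-1/2}$. A Neumann series finishes the proof.
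\end{proof}

We also need continuity in $f$. Suppose that $(f,f')$ is independent of $X_S$, with $\|f\|\le R$ and $\langle f\T f\rangle\to1$, and that $\|f'-f\|$ is small enough in terms of $R$. Apply Lemma~\ref{lem:tri} to a multiple of $f'^{\top}f'-f\T f$. It shows that replacing $f$ by $f'$ changes $\Theta$ by $O_R(\|f'-f\|)$, and the same is clearly true of $Y$. Since $\Theta^{-1}$ is bounded,
\begin{equation}
\|U_S[f']-U_S[f]\|\le C_R\|f'-f\| .
\label{eq:cont}
\end{equation}

\section{Construction of the Mirror}

\subsection{Moments of a sweep}

Let $U=U_{S'}$, where $S'=\{\mu\le sd\}$ and $0<s<1$. We show that each $\langle U^j\rangle$ has a deterministic limit, and that
\begin{equation}
\langle U\rangle\to e^{-2s}.
\label{eq:first}
\end{equation}
Let $U_n$ be the product of the first $n$ reflections, and put $m_j(n)=\mathbb E\langle U_n^j\rangle$. Replacing one input changes $U_n^j$ by a matrix of rank at most $2j$ and norm at most two. The Efron--Stein inequality therefore gives $\operatorname{Var}\langle U_n^j\rangle=O_j(1/d)$.

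With $u=x_{n+1}/|x_{n+1}|$, expanding the power gives
\begin{equation}
\tr[(I-2uu\T)U_n]^j-\tr U_n^j=F_j(u\T U_nu,\dots,u\T U_n^ju)
\end{equation}
for a fixed polynomial $F_j$. Its arguments lie in $[-1,1]$. Since $u$ is uniform on the sphere and independent of $U_n$, they differ from $m_1(n),\dots,m_j(n)$ by $O_j(d^{-1/2})$ in $L^2$. Hence
\begin{equation*}
m_j(n+1)-m_j(n)=d^{-1}F_j\bigl(m_1(n),\dots,m_j(n)\bigr)+O_j(d^{-3/2}).
\end{equation*}
This is an Euler scheme for a vector field that is Lipschitz on the cube, so Gronwall's inequality gives convergence at $n=\lfloor sd\rfloor$. Equation~\eqref{eq:first} follows from $F_1(m_1)=-2m_1$.

\subsection{Sample order as a preconditioner}

\begin{lemma}\label{lem:precond}
Let $s\in(0,1)$ be rational, let $S'=\{\mu\le sd\}$, and let $\Pi$ project onto $V_{S'}^\perp$. For every interval $S$ disjoint from $S'$, the matrix $U_S[\Pi]$ can be approximated to any fixed accuracy in operator norm by a word using only samples in $S\cup S'$.
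\end{lemma}

The proof adapts the fact that an infinite irreducible reflection group is dense in the orthogonal group \cite{EP}.

\begin{proof}
With $U=U_{S'}$, define a positive semidefinite inner product on real polynomials in $z$ by
\begin{equation*}
(p,q)=\lim\,\langle p(U)\T q(U)\rangle .
\end{equation*}
Call $p$ \emph{admissible} if $(p,p)>0$ and $U_S[p(U)]$ can be approximated as in the statement, for every $S$. Each monomial $z^j$ is admissible, because $U^j$ is a word. Nonzero multiples of admissible polynomials are admissible. By Eq.~\eqref{eq:cont}, so is any limit of admissible polynomials of bounded degree, provided that it has positive norm.

\emph{Step 1: reflecting one polynomial in another.} Let $p,q$ be admissible with unit norm. We claim that $\tilde q=q-2(p,q)p$ is admissible. Use Lemma~\ref{lem:reorder} with $(f_1,f_2,f_3)=(p(U),q(U),p(U))$. The second product in Eq.~\eqref{eq:two} has $3m$ factors, each of which can be approximated arbitrarily well by a word. Taking $m$ large, we see that the first product can also be approximated.

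For $w=p(U)x_\mu$ and $w'=q(U)x_\mu$, we have
\begin{equation}
r(w)r(w')r(w)=r\Bigl(w'-2\frac{w\cdot w'}{|w|^2}\,w\Bigr).
\end{equation}
By Lemma~\ref{lem:tri}, the ratio equals $(p,q)+o(1)$ uniformly in $\mu$. The first product is thus a single sweep with row matrix $X_S\tilde q(U)\T+\Delta X_Sp(U)\T$, where $\Delta$ is diagonal and $\|\Delta\|=o(1)$. Taking a triangular part commutes with multiplication by a diagonal matrix. Lemma~\ref{lem:tri} therefore shows that dropping $\Delta$ changes both $Y$ and $\Theta$ by $o(1)$. Since $\Theta^{-1}$ is bounded, the first product equals $U_S[\tilde q(U)]+o(1)$, which proves the claim.

If the angle between $p$ and $q$ is an irrational multiple of $\pi$, repeating this operation gives a dense subset of the unit circle in their plane. Every nonzero linear combination of $p$ and $q$ is then admissible.

\emph{Step 2: every polynomial of positive norm is admissible.} We use induction on the degree $j$. By Eq.~\eqref{eq:first}, $(1,z)=e^{-2s}$. This number is transcendental, whereas the cosine of a rational multiple of $\pi$ is algebraic. Step 1 thus covers $j=1$.

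Let $j\ge2$ and $p=p_0+az^j$, with $\deg p_0<j$. Modulo those of zero norm, the polynomials of degree less than $j$ form a Euclidean space of dimension at least two. The linear functional $q\mapsto(q,z^j)$ is nonzero on this space, since $(z^{j-1},z^j)=e^{-2s}$. Hence $(q,z^j)/\sqrt{(q,q)}$ is continuous where defined and is not constant on any ball. We can therefore find $q$ of degree less than $j$, arbitrarily close to $p_0$, whose angle with $z^j$ is an irrational multiple of $\pi$. By induction and Step 1, $q+az^j$ is admissible. So is its limit $p$.

\emph{Step 3: approximating the projector.} The sweep $U$ is the identity on $V_{S'}^\perp$. For $v\in V_{S'}$, Eq.~\eqref{eq:product}, Lemma~\ref{lem:tri} and the Bai--Yin law give
\begin{equation}
|(I-U)v|=|X_{S'}\T\Theta^{-1}X_{S'}v|\ge c(1-\sqrt s)^2|v| .
\end{equation}
Since $U$ is orthogonal, $[(I+U)/2]^j$ converges to $\Pi$ in operator norm at a rate independent of $d$. As $\langle\Pi\rangle\to1-s>0$, the lemma follows from Step 2 and Eq.~\eqref{eq:cont}.
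\end{proof}

\subsection{Proof of Lemma~\ref{lem:mirror}}

Cut $B$ into $m$ intervals $S_l$ with right endpoints $\lfloor l(1-s_0)d/m\rfloor$. Let $\Pi_l$ project onto the orthogonal complement of the inputs before $S_l$, with $\Pi_1=I$. The spaces $\Pi_lV_{S_l}$ are mutually orthogonal and sum to $V_B$, as in the Gram--Schmidt procedure. The matrix $U_{S_l}[\Pi_l]$ acts only on the $l$th of these spaces.

Normalize its rows as $Y=X_{S_l}\Pi_l/\langle\Pi_l\rangle^{1/2}$. Since $\langle\Pi_l\rangle\ge s_0$, Lemma~\ref{lem:tri} gives
\begin{equation*}
\Theta=\tfrac12I+O(m^{-1/2}),\qquad YY\T=I+O(m^{-1/2}).
\end{equation*}
By Eq.~\eqref{eq:product}, $U_{S_l}[\Pi_l]=-I+O(m^{-1/2})$ on $\Pi_lV_{S_l}$. These errors act on orthogonal spaces, so they do not add:
\begin{equation}
\Bigl\|\prod_{l=1}^mU_{S_l}[\Pi_l]-Q\Bigr\|\le Cm^{-1/2}.
\end{equation}
Choose $m$ so that the right side is at most $\rho/2$. The first factor is already a sweep. By Lemma~\ref{lem:precond}, each other factor can be replaced by a word on $B$ within distance $\rho/(2m)$. The resulting word $g$ satisfies $\|g-Q\|\le\rho$. Its construction does not involve $\alpha$, so its length depends only on $\rho$.\hfill$\square$

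\section{Construction of the Seed}

We prove Lemma~\ref{lem:seed} using the fact that two reflections at an angle $\pi/3$ generate a rotation of order three. A slight change of the angle makes the cube of this rotation small but nonzero.

For small $h>0$, put $\theta=\pi/3+h$ and define $s$ by $e^{-2s}=\cos\theta$. Then $s<1/2$, so the sweep $U$ over $\{\mu\le sd\}$ uses only samples in $B$. Cut $B'$ into $m=\lceil h^{-4}\rceil$ equal intervals $S_l$, and set
\begin{equation}
W_0=\prod_{l=1}^m\bigl(U\,U_{S_l}\,U^{-1}\,U_{S_l}\bigr)^3 .
\end{equation}
This is a word of length $12m$.

The auxiliary labels vanish on $B$. Conjugation by $U$ therefore turns the reflection in $x_\mu\cdot v=a_\mu$ into the reflection in $(Ux_\mu)\cdot v=a_\mu$. Thus $W_0$ is the second product in Eq.~\eqref{eq:two}, with $(f_1,\dots,f_6)=(I,U,I,U,I,U)$ and each label repeated six times. By Lemma~\ref{lem:reorder} and Eq.~\eqref{eq:product}, passing to the first product changes both $W_0$ and $G_0$ by $O(m^{-1/2})=O(h^2)$. It remains to compute the first product.

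Let $Y_\mu$ have the two rows $x_\mu\T$ and $(Ux_\mu)\T$, and let $\mathbf 1=(1,1)\T$. By Lemma~\ref{lem:tri} and Eq.~\eqref{eq:first}, the angle between these rows is $\theta+o(1)$, uniformly in $\mu$. The six reflections for sample $\mu$ therefore rotate the plane of the rows by $6\theta+o(1)=2\pi+6h+o(1)$. They fix every $v$ with $Y_\mu v=a_\mu\mathbf 1$. Their composition is thus
\begin{equation}
v\mapsto v+Y_\mu\T T_\mu(Y_\mu v-a_\mu\mathbf 1),\qquad
T_\mu=\frac{6h}{\sin\theta}\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(h^2),
\end{equation}
uniformly in $\mu$. The $o(1)$ terms have been absorbed because $h$ is fixed as $N\to\infty$.

Stack the $Y_\mu$ into $Y$ and put $T=\operatorname{diag}(T_\mu)$. Let $L$ be the strictly block lower triangular part of $YY\T$. Lemma~\ref{lem:tri} gives $\|L\|\le C$. As in Eq.~\eqref{eq:product}, the composition over all $\mu\in B'$ is
\begin{equation}
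v\mapsto v+Y\T(I-TL)^{-1}T\,(Yv-a\otimes\mathbf 1).
\end{equation}
Since $(I-TL)^{-1}T=T+O(h^2)$, we conclude that
\begin{equation}
\|W_0-I\|\le Ch,\qquad G_0=\frac{6h}{\sin\theta}\,(I-U)X_{B'}\T+O(h^2).
\end{equation}

The range of $I-U$ lies in $V_B$, so $|(I-P)G_0a|\le Ch^2|a|$. Finally, Lemma~\ref{lem:tri} gives
\begin{equation}
X_{B'}(I-U)\T(I-U)X_{B'}\T=(2-2\cos\theta)I+O(\sqrt{s_0}),
\end{equation}
with an absolute constant in the error term. We fix the rational number $s_0<1/2$ so that this error is at most $3/4$. As $2-2\cos\theta\ge1$, it follows that $|(I-U)X_{B'}\T a|\ge|a|/2$. Hence $|PG_0a|\ge(3h-Ch^2)|a|$. For a sufficiently large $C_0$ and $h\le1/C_0$, these estimates prove Lemma~\ref{lem:seed}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{belkin} M. Belkin, D. Hsu, S. Ma, and S. Mandal, Reconciling modern machine-learning practice and the classical bias--variance trade-off, Proc. Natl. Acad. Sci. USA \textbf{116}, 15849 (2019).
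\bibitem{hastie} T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, Ann. Statist. \textbf{50}, 949 (2022).
\bibitem{advani} M. S. Advani, A. M. Saxe, and H. Sompolinsky, High-dimensional dynamics of generalization error in neural networks, Neural Networks \textbf{132}, 428 (2020).
\bibitem{LG} C. Li and N. Goldenfeld, Broken ergodicity and the violation of the fluctuation--dissipation theorem lead to generalization beyond overfitting in machine learning, arXiv:2607.04135.
\bibitem{LG2} C. Li and N. Goldenfeld, Universality and equivalence classes in machine learning dynamics, arXiv:2612.38108.
\bibitem{polyak} B. T. Polyak, Some methods of speeding up the convergence of iteration methods, USSR Comput. Math. Math. Phys. \textbf{4}, 1 (1964).
\bibitem{liuwright} J. Liu and S. J. Wright, An accelerated randomized Kaczmarz algorithm, Math. Comp. \textbf{85}, 153 (2016).
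\bibitem{young53} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. \textbf{32}, 243 (1953).
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. \textbf{15}, 262 (2009).
\bibitem{OZ} P. Oswald and W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727.
\bibitem{desa} C. De Sa, T. D. Ahle, Y. Bulatov, and C. R\'e, Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis, arXiv:2609.36271.
\bibitem{young54} D. Young, Iterative methods for solving partial difference equations of elliptic type, Trans. Amer. Math. Soc. \textbf{76}, 92 (1954).
\bibitem{steinerberger} S. Steinerberger, Surrounding the solution of a linear system of equations from all sides, arXiv:2009.01757.
\bibitem{shao} C. Shao, A deterministic Kaczmarz algorithm for solving linear systems, arXiv:2105.07736.
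\bibitem{MP} V. A. Mar\v{c}enko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, Math. USSR-Sb. \textbf{1}, 457 (1967).
\bibitem{BY} Z. D. Bai and Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. \textbf{21}, 1275 (1993).
\bibitem{KL} K. Khodjasteh and D. A. Lidar, Fault-tolerant quantum dynamical decoupling, Phys. Rev. Lett. \textbf{95}, 180501 (2005).
\bibitem{IMZ} A. Iserles, R. McLachlan, and A. Zanna, Approximately preserving symmetries in the numerical integration of ordinary differential equations, European J. Appl. Math. \textbf{10}, 419 (1999).
\bibitem{szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, in \textit{Proc. 45th IEEE Symposium on Foundations of Computer Science} (2004), p.~32.
\bibitem{haraux} A. Haraux, Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps, Portugal. Math. \textbf{46}, 245 (1989).
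\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory \textbf{51}, 4203 (2005).
\bibitem{BW} T. Brady and C. Watt, On products of Euclidean reflections, Amer. Math. Monthly \textbf{113}, 826 (2006).
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, Electron. Commun. Probab. \textbf{18}, no.~82 (2013).
\bibitem{EP} M. L. Eaton and M. D. Perlman, Generating $O(n)$ with reflections, Pacific J. Math. \textbf{73}, 73 (1977).
\end{thebibliography}

\end{document}
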